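\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\bz}{{\mathbf{z}}}
\newcommand{\E}{{\rm E}}
\newcommand{\I}{{\rm I}}
\newcommand{\vect}{{\rm Vec}}
\newcommand{\inlaw}{\stackrel{\mathcal{L}}{\rightarrow}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Weighted Chi-Squared Limit for Sliced Inverse Moment Regression Using Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main result of Ye and Yang on Sliced Inverse Moment Regression (SIMR): the weighted chi-squared limit of the dimension test statistic, together with the covariance matrix that determines the weights. To first order, the statistic is proportional to a sum of squared minors, and its limit can be read from the definition of a determinant. The covariance matrix follows from one exact identity. The proof uses neither the Eaton--Tyler theorem nor any property of sample eigenvectors or eigenprojections, and it requires no additional assumptions.
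\end{abstract}
\end{frontmatter}

\section{Introduction}

In the regression of a response $y$ on a $p$-dimensional predictor $\bx$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$, it is convenient to work with
\[
\bz=\Sigma^{-1/2}(\bx-\mu).
\]
{\it Dimension reduction} looks for a matrix $\gamma$, with as few columns as possible, such that $y$ and $\bz$ are independent given $\gamma'\bz$. That number of columns is the {\it dimension of the regression} \citep{cook1998}.

Sliced Inverse Regression \citep[SIR;][]{li1991} estimates directions in ${\rm Span}\{\gamma\}$ from the first moment of $\bz$ given $y$, and Sliced Average Variance Estimation \citep{cook1991} brings in the second moment. \citet{ye2008} combined the two moments in Sliced Inverse Moment Regression (SIMR). Their main result is a test of dimension, stated in two parts. Their Theorem~1 says that $n$ times the sum of the smallest eigenvalues of the sample candidate matrix has a weighted chi-squared limit. Their Theorem~2 identifies the matrix whose eigenvalues are the weights. They derived the first part from the limit theory for singular values of \citet{eaton1994}, and the second from an expansion modeled on the one \citet{bura2001} used for SIR.

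The first part is an instance of a general result on tests of rank, for which see \citet{robin2000}, \citet{bura2011} and \citet{alsadoon2017}. The simplest earlier proof that we know is that of \citet[Proposition~6]{portier2014}. They dispensed with the Eaton--Tyler theorem by expressing the statistic through the projections onto the sample singular subspaces, whose convergence is then needed. \citet{chen2019} gave another proof, based on the second order directional derivative of a minimum over orthonormal frames. For the second part we know only the original proof.

The aim of this article is to prove both parts more directly. Section~2 sets up the SIMR matrices. Section~3 gives a lemma that approximates the sum of the smallest eigenvalues by means of minors. Section~4 obtains the two theorems. A discussion follows, and the Appendix completes the proofs.

\section{Sliced Inverse Moment Context}

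\subsection{Candidate Matrix and Test Statistic}

Let $(y_i,\bx_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of $(y,\bx)$, where $\bx$ has finite fourth moments. The range of $y$ is divided into $H$ fixed slices, $\tilde y$ is the index of the slice containing $y$, and $f_h=P(\tilde y=h)>0$. Fix $\alpha\in[0,1]$ and put $q=pH+H$. The sliced candidate matrix of SIMR$_\alpha$ is $BB'$, where
\[
B=\left(\ldots,\sqrt{(1-\alpha)f_h}\,[\E(\bz\bz'|\tilde y=h)-\I_p],\ldots,
\sqrt{\alpha f_h}\,\E(\bz|\tilde y=h),\ldots\right)_{p\times q}
\]
consists of $H$ square blocks followed by $H$ columns. Its sample version $\hat U_n$ is formed from the slice proportions $\hat f_h$ and the slice averages of $\hat\bz_i\hat\bz_i'$ and $\hat\bz_i$. Here $\hat\bz_i=\hat\Sigma^{-1/2}(\bx_i-\hat\mu)$, and $\hat\mu$ and $\hat\Sigma$ are the sample mean and covariance matrix with divisor $n$. We ignore the event that a slice is empty or $\hat\Sigma$ is singular, since its probability tends to zero.

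The null hypothesis is ${\rm rank}(B)=d$. This rank is the dimension of the regression when the columns of $B$ span ${\rm Span}\{\gamma\}$. Write the singular value decomposition of $B$ as
\begin{equation}
B=\Gamma_1\begin{pmatrix}D&0\\0&0\end{pmatrix}\Gamma_2',\qquad
\Gamma_1=(\Gamma_{11},\Gamma_{12}),\quad \Gamma_2=(\Gamma_{21},\Gamma_{22}),
\label{svd}
\end{equation}
where $D$ is a nonsingular $d\times d$ diagonal matrix, $\Gamma_1$ and $\Gamma_2$ are orthogonal, and $\Gamma_{11}$ and $\Gamma_{21}$ have $d$ columns. Thus $\Gamma_{12}'B=0$ and $B\Gamma_{22}=0$. With $\hat\lambda_1\geq\cdots\geq\hat\lambda_p$ the eigenvalues of $\hat U_n\hat U_n'$, the test statistic is
\[
\hat\Lambda_d=n\sum_{j=d+1}^p\hat\lambda_j .
\]

\subsection{Moments on the Original Scale}

The weights will be expressed through the matrices used by \citet{ye2008}. Put
\[
m_h=\E(\bx|\tilde y=h),\qquad S_h=\E(\bx\bx'|\tilde y=h),\qquad C_h=S_h-m_h\mu'-\mu m_h',
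\]
and let $A=(C_1,\ldots,C_H,m_1,\ldots,m_H)$, which is their $(C,M)$. Let $f=(f_1,\ldots,f_H)'$, let $1_H$ be the vector of $H$ ones, and define $F=\I_H-f1_H'$, $G={\rm diag}\{\sqrt{f_1},\ldots,\sqrt{f_H}\}$ and
\[
K=\begin{pmatrix}\sqrt{1-\alpha}\,(FG)\otimes\Sigma^{-1/2}&0\\0&\sqrt{\alpha}\,FG\end{pmatrix}.
\]
Denote the sample versions by $A_n$, $\hat F$, $\hat G$ and $\hat K$.

Right multiplication by $FG$ subtracts the $f$-weighted average over slices and then scales slice $h$ by $\sqrt{f_h}$. Moreover,
\[
m_h-\sum_k f_km_k=m_h-\mu,\qquad
C_h-\sum_k f_kC_k=\E[(\bx-\mu)(\bx-\mu)'|\tilde y=h]-\Sigma .
\]
The same identities hold for the empirical distribution. Hence
\begin{equation}
B=\Sigma^{-1/2}AK,\qquad \hat U_n=\hat\Sigma^{-1/2}A_n\hat K .
\label{factor}
\end{equation}

Let $\delta_h$ be the indicator of $\{\tilde y=h\}$. Both $\hat U_n$ and $A_n$ are functions of the sample means of $\delta_h$, $\delta_h\bx$ and $\delta_h\bx\bx'$, $h=1,\ldots,H$, and these variables have finite variances. Since $f_h>0$ and $\Sigma$ is positive definite, the functions are smooth near the population means, where their values are $B$ and $A$. The central limit theorem and the delta method give
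\begin{equation}
\sqrt n\,\vect(\hat U_n-B)\inlaw N(0,V),\qquad
\sqrt n\,\vect(A_n-A)\inlaw N(0,\Delta)
\label{clt}
\end{equation}
for some possibly singular matrices $V$ and $\Delta$. Here $\vect$ stacks the columns of a matrix, so that $\vect(PXQ)=(Q'\otimes P)\vect(X)$.

\section{Minors and the Smallest Eigenvalues}

Let $X$ be a $p\times q$ matrix with $p\leq q$, and let $\lambda_1\geq\cdots\geq\lambda_p\geq0$ be the eigenvalues of $XX'$. Write $e_k$ for their $k$-th elementary symmetric polynomial, with $e_0=1$. Comparing coefficients in $\det(s\I_p+XX')$ shows that $e_k$ is the sum of the principal $k\times k$ minors of $XX'$. By the Cauchy--Binet formula,
\begin{equation}
e_k=\sum_{i_1<\cdots<i_k}\lambda_{i_1}\cdots\lambda_{i_k}
=\text{the sum of the squares of all $k\times k$ minors of $X$}.
\label{binet}
\end{equation}

For $0\leq d<p$, the sum $t=\lambda_{d+1}+\cdots+\lambda_p$ satisfies
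\begin{equation}
\lambda_1\cdots\lambda_d\;t\ \leq\ e_{d+1}\ \leq\ e_d\;t ,
\label{sandwich}
\end{equation}
where an empty product is $1$. The left side consists of those terms of $e_{d+1}$ that contain $\lambda_1,\ldots,\lambda_d$. The right side includes every term of $e_{d+1}$, because the largest index in such a term exceeds $d$.

Identity (\ref{binet}) and the upper bound in (\ref{sandwich}) are familiar from the analysis of volume sampling by \citet{deshpande2006}. Near a matrix of rank $d$, the factors $\lambda_1\cdots\lambda_d$ and $e_d$ are close to the same positive constant. We may therefore study $t$ through $e_{d+1}$, which is a polynomial in the entries of $X$. This gives the following lemma, in which $\|\cdot\|^2$ is the sum of the squared entries.

\begin{lemma}
\label{minors}
Let $0\leq d<p\leq q$, let $D$ be a nonsingular $d\times d$ diagonal matrix, and let $X_n$ be random $p\times q$ matrices with
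\[
X_n=\begin{pmatrix}D&0\\0&0\end{pmatrix}+O_P(n^{-1/2}).
\]
Let $Y_n$ be the lower right $(p-d)\times(q-d)$ block of $X_n$, and let $t_n$ be the sum of the $p-d$ smallest eigenvalues of $X_nX_n'$. Then
\[
nt_n=n\|Y_n\|^2+o_P(1).
\]
\end{lemma}

\section{The Weighted Chi-Squared Limit for SIMR$_\alpha$}

\subsection{Asymptotic Distribution of the Statistic}

Suppose $d<p$, since the statistic is zero when $d=p$. By (\ref{svd}) and (\ref{clt}), Lemma~\ref{minors} applies to $X_n=\Gamma_1'\hat U_n\Gamma_2$, and $X_nX_n'$ has the same eigenvalues as $\hat U_n\hat U_n'$. Therefore
\[
\hat\Lambda_d=\left\|\sqrt n\,\Gamma_{12}'(\hat U_n-B)\Gamma_{22}\right\|^2+o_P(1).
\]
By (\ref{clt}), the $\vect$ of the matrix inside the norm converges in law to $N(0,W)$, where
\[
W=(\Gamma_{22}'\otimes\Gamma_{12}')\,V\,(\Gamma_{22}\otimes\Gamma_{12}).
\]
In an orthonormal eigenbasis of $W$, this normal vector has independent coordinates whose variances are the eigenvalues of $W$. Taking its squared length proves the first part of the result.

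\begin{theorem}[Ye and Yang]
\label{limit}
Under the assumptions of Section~2.1, if ${\rm rank}(B)=d$, then
\[
\hat\Lambda_d\ \inlaw\ \sum_{i=1}^{(p-d)(pH+H-d)}w_i\,\chi^2_{1,i}\,,
\]
where the $w_i$ are the eigenvalues of $W$ and the $\chi^2_{1,i}$ are independent chi-squared variables with one degree of freedom.
\end{theorem}

\subsection{The Covariance Matrix $W$}

The matrix $V$ reflects the sampling error in all three factors of $\hat U_n=\hat\Sigma^{-1/2}A_n\hat K$. The second part of the result says that only the error in the middle factor contributes to $W$.

\begin{theorem}[Ye and Yang]
\label{covariance}
Under the assumptions of Theorem~\ref{limit},
\[
W=J\Delta J',\qquad\text{where}\quad J=(K\Gamma_{22})'\otimes(\Gamma_{12}'\Sigma^{-1/2}).
\]
\end{theorem}

A closed form of $\Delta$ is given at the end of the Appendix. If $\hat\Sigma$ is computed with divisor $n-1$, then $\hat U_n$ changes by $O_P(n^{-1})$. This leaves (\ref{clt}) unchanged, so both theorems hold for that convention too.

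\section{Discussion}

The conclusion of Lemma~\ref{minors} is known from the literature on tests of rank cited in Section~1. What is offered here is its proof from (\ref{binet}) and (\ref{sandwich}). Compared with the proof of \citet{portier2014}, it removes the need to construct the sample singular subspaces and to show that they converge. The only perturbation fact it uses is that the ordered eigenvalues of a symmetric matrix are continuous in its entries. Ties in $D$ and singularity of $W$ need no separate treatment.

Determinants have been used in related problems before. \citet{anderson1951} found limit laws for individual roots from the determinantal equation, and \citet{jacod2013} tested the rank of a volatility process by expanding the determinant of a perturbed low rank matrix. The present argument is short because the SIMR test depends only on the sum of the small roots, and one coefficient of the characteristic polynomial captures that sum. It does not give the joint law of the small singular values \citep{eaton1994}, nor the different limit that arises when ${\rm rank}(B)<d$ \citep{chen2019}. Neither is part of the two theorems.

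For Theorem~\ref{covariance}, the factorization (\ref{factor}) and the use of $1_H'\hat F=0$ come from \citet{ye2008}. They write each random factor as its limit plus an error, which produces twenty-four terms, of which two survive. Moving $\hat\Sigma^{-1/2}$ to the other side of (\ref{factor}) replaces that expansion by the identity (\ref{exact}) below, which has no remainder.

\section*{Appendix}

\noindent
{\bf Proof of Lemma~\ref{minors}:}
Write $X_n=(\xi_{ij})$, and let $\lambda_j$ and $e_k$ refer to $X_n$. Each minor of order $d+1$ is a signed sum of products of $d+1$ entries from distinct rows and distinct columns. The entries $\xi_{11},\ldots,\xi_{dd}$ are $O_P(1)$ and all others are $O_P(n^{-1/2})$. So a product is $O_P(n^{-1})$ unless it contains all of $\xi_{11},\ldots,\xi_{dd}$.

It follows that, for $i,j>d$, the minor on rows $1,\ldots,d,i$ and columns $1,\ldots,d,j$ equals
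\[
\xi_{11}\cdots\xi_{dd}\,\xi_{ij}+O_P(n^{-1})=(\det D)\,\xi_{ij}+O_P(n^{-1}),
\]
and every other minor of order $d+1$ is $O_P(n^{-1})$. By (\ref{binet}),
\[
ne_{d+1}=(\det D)^2\,n\|Y_n\|^2+o_P(1).
\]
By continuity of eigenvalues, $\lambda_1\cdots\lambda_d$ and $e_d$ both tend in probability to $(\det D)^2>0$. By (\ref{sandwich}), with probability tending to one, $nt_n$ lies between $ne_{d+1}/e_d$ and $ne_{d+1}/(\lambda_1\cdots\lambda_d)$. Since $n\|Y_n\|^2=O_P(1)$, each bound equals $n\|Y_n\|^2+o_P(1)$. \hfill$\Box$

\vspace{0.3cm}
\noindent
{\bf Proof of Theorem~\ref{covariance}:}
Since $1_H'\hat F=0$, we have $F\hat F=\hat F$. Thus
\[
\hat F\hat G=(FG)(G^{-1}\hat F\hat G),\qquad
\hat\Sigma^{-1/2}=\Sigma^{-1/2}(\Sigma^{1/2}\hat\Sigma^{-1/2}),
\]
and so $\hat K=KR_n$ for some matrix $R_n$. Put $L=\Gamma_{12}'\Sigma^{-1/2}$. By (\ref{factor}), $LA\hat K=\Gamma_{12}'BR_n=0$. Together with $B\Gamma_{22}=0$, this gives
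\begin{equation}
L\hat\Sigma^{1/2}\,(\hat U_n-B)\,\Gamma_{22}
\;=\;LA_n\hat K\Gamma_{22}
\;=\;L\,(A_n-A)\,\hat K\Gamma_{22}.
\label{exact}
\end{equation}
Multiply by $\sqrt n$ and apply $\vect$. By the law of large numbers, $L\hat\Sigma^{1/2}\to\Gamma_{12}'$ and $\hat K\to K$ in probability. By (\ref{clt}) and Slutsky's theorem, the left side converges in law to $N(0,W)$ and the right side to $N(0,J\Delta J')$. Hence $W=J\Delta J'$. \hfill$\Box$

\vspace{0.3cm}
\noindent
{\bf Closed form of $\Delta$:}
This is needed only to evaluate the weights. For a function $\phi(\bx)$ with mean $\phi_h$ in slice $h$, the error of the sample slice average is
\[
\frac{1}{n\hat f_h}\sum_{i:\,\tilde y_i=h}[\phi(\bx_i)-\phi_h].
\]
Up to $o_P(n^{-1/2})$, the errors in estimating $m_h$, $S_h$ and $\mu$ are therefore the sample means of
\[
a_h=\delta_h(\bx-m_h)/f_h,\qquad b_h=\delta_h(\bx\bx'-S_h)/f_h,\qquad \bx-\mu .
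\]
By the product rule, the error in estimating $C_h$ is, to the same order, the sample mean of
\[
c_h=b_h-a_h\mu'-\mu a_h'-m_h(\bx-\mu)'-(\bx-\mu)m_h' .
\]
Consequently
\[
\Delta={\rm Cov}\left[\vect(c_1,\ldots,c_H,a_1,\ldots,a_H)\right].
\]
This is the formula $\Delta=\dot g\,\Delta_0\,\dot g'$ of \citet{ye2008}. Their $\Delta_0$ is the covariance matrix of $\vect(b_1,\ldots,b_H,a_1,\ldots,a_H,\bx-\mu)$, and their $\dot g$ is the linear map taking this vector to $\vect(c_1,\ldots,c_H,a_1,\ldots,a_H)$.

\end{document}
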